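# Demonstrator Memory Identifies the Agent in Unlabeled Video under Exogenous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a state representation for reinforcement learning can be pre-trained from action-free video that contains exogenous noise. This is impossible in the worst case, and existing positive results for general exogenous noise need a label naming the policy behind each video. We show that such labels are usually unnecessary. Exogenous noise is Markov, whereas an agent driven by an unlabeled mixture of demonstrators has memory. Under coverage, margin and overlap conditions, video identifies the agent state against every exogenous noise if and only if the agent's process has no independent Markov factor and no symmetry. In that case, maximum likelihood over a realizable class of video models learns the state from polynomially many videos. The bound does not involve the size, entropy or mixing time of the noise, and downstream learning has tabular cost. Otherwise, any frozen representation that decodes the state must be exponentially large. In controllable environments, two slightly perturbed copies of one policy already fall on the positive side. We also show that a class of decoders cannot replace the class of video models.

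## 1 Introduction

Recordings of people playing games or using software are plentiful, which makes them attractive for pre-training representations for reinforcement learning (RL). These recordings contain no actions. The learner must therefore decide for itself which part of a scene is the agent and which part is exogenous noise, such as passing traffic.

Misra et al. (2024) developed a theory of this problem. They proved that forward modeling and temporal contrastive learning recover the agent state when the noise is independent over time. They also constructed an instance with exogenous noise on which any frozen representation learned from video must be exponentially large. Later work avoids this lower bound by adding supervision: Levine et al. (2025) and Rudolph et al. (2026) are told which policy produced each video.

The model of Misra et al. contains an asymmetry that, to our knowledge, has not been used. Its noise is a Markov chain. Its videos come from a *mixture* of Markov policies, with one policy drawn per episode. The agent's state is then usually not Markov, because its past is evidence about who is playing. The hard instance has one policy and two frames, so this effect is absent there. *Does the memory left by unlabeled demonstrators reveal which part of a video is the agent? If so, exactly when, and from how many videos?*

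Detecting memory is not enough to answer this. The memory may be confined to the first three frames, while we want the state at every step. The noise may have enormous entropy, may never mix, and may contain many look-alikes of the agent.

Our answer is a single number $\kappa$ that depends only on the agent's process. It measures how far this process is from having an independent Markov factor or a symmetry. Our first result shows that a variant of maximum likelihood learns the agent state from a number of videos polynomial in $1/\kappa$, for every exogenous noise. It uses no action, reward or policy labels, and it allows stochastic dynamics and random start states. Its core is a stability theorem: two models that generate nearly the same videos decode nearly the same agent.

Our second result shows that $\kappa$ is inverse-polynomial once two or more demonstrators are independently perturbed, even if they start out identical. Our third result is a converse for every agent process: a compact representation requires $\Omega(1/\kappa)$ videos, and cannot be learned at all when $\kappa=0$. A single Markov demonstrator always has $\kappa=0$, which accounts for the known lower bound. Related work is discussed in Appendix A.

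## 2 Preliminaries and Overview

**Mathematical Notation.** All sets are countable, and $[H]=\{1,\dots,H\}$. We write $\mathrm{TV}$ for total variation distance and $g_*p$ for the image of a law $p$ under a map $g$. The affinity of two laws is $\mathrm{aff}(\mu,\mu')=\sum_z\sqrt{\mu(z)\mu'(z)}$. A family of maps $g=(g_h)_{h\in[H]}$ acts on a path one step at a time.

**Exogenous Block MDPs.** We use the Ex-Block MDP of Efroni et al. (2022), with horizon $H$. At step $h$ the agent state $s_h$ lies in a finite set $\mathcal S_h$ of reachable states. We put $N=\max_h|\mathcal S_h|$ and assume $N\ge2$. The state moves according to $T(\cdot\mid s_h,a_h)$, and the reward is a function of $(s_h,a_h)$ with values in $[0,1]$.

The noise $\xi_{1:H}$ is an independent Markov chain with an arbitrary law $\nu$. The frame $x_h$ is drawn from $q(\cdot\mid s_h,\xi_h)$ and encodes its time step. These emission laws have disjoint supports, so there are decoders with $s_h=\phi(x_h)$ and $\xi_h=\psi(x_h)$.

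**Video Data.** We observe $n$ independent videos $x_{1:H}$. As in Misra et al. (2024), each video is generated by drawing a policy from an unknown mixture, and every policy depends on the frame only through the agent state. We call the resulting law $p$ of $s_{1:H}$ the *agent law*. A video has law
$$P(x_{1:H})=p(s_{1:H})\,\nu(\xi_{1:H})\prod_h q(x_h\mid s_h,\xi_h).\tag{1}$$
Except in Theorem 3, we use only (1). The demonstrators may therefore also depend on their past states and actions.

**Problem Statement.** From the videos alone, we want a decoder $\hat\phi$ that agrees with $\phi$ up to relabeling. We then freeze $\hat\phi$ and run a tabular RL algorithm $\mathscr A$ on its output. On a tabular MDP, $\mathscr A$ finds an $\varepsilon$-optimal policy with probability $1-\delta$ using $n_{\rm samp}(\varepsilon,\delta)$ episodes. We want the downstream task to cost no more than this, up to constant factors in $\varepsilon$ and $\delta$.

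## 3 Representation Learning using a Video Model

A *video model* $\theta$ consists of finite state sets, an arbitrary law on state paths, a Markov noise law, and emissions with disjoint supports. It defines a law $P_\theta$ by (1) and a state decoder $\phi_\theta$. Its *size* $|\theta|$ is its number of agent states, summed over all steps. Noise states do not count toward the size.

**Parsimonious Likelihood.** Let $\mathcal F$ be a finite class of video models, and let $\mathcal L(\theta)$ be the log-likelihood of the $n$ videos. With $\Lambda=\ln(6|\mathcal F|/\delta)$, we choose
$$\hat\theta\in\arg\min\Big\{|\theta|:\ \theta\in\mathcal F,\ \ \mathcal L(\theta)\ge\max_{\theta'\in\mathcal F}\mathcal L(\theta')-\Lambda\Big\},\qquad\hat\phi=\phi_{\hat\theta}.\tag{2}$$

This is a form of forward modeling in which the predictor sees the whole current frame, but sees earlier frames only through $\phi_\theta$. The bottleneck is thus placed on the past. In the forward model of Misra et al. it is placed on the present, where the noise competes with the agent for capacity.

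## 4 When Does Video Alone Identify the Agent?

We give the upper bound first, then show that its main condition is typical, and then prove a converse. Full proofs are in Appendix B.

### 4.1 Upper Bound in the Ex-Block MDP Setting

For each $h$, fix a nonempty set of steps $J_h\subseteq[H]\setminus\{h\}$. For $s\in\mathcal S_h$, let $p_s$ be the law of $(s_j)_{j\in J_h}$ given $s_h=s$.

**Assumption 1 (Coverage and Margin).** For all $h$ and $s\in\mathcal S_h$, we have $p(s_h=s)\ge\eta>0$. For distinct $s,t\in\mathcal S_h$, we have $\mathrm{TV}(p_s,p_t)\ge\beta>0$.

**Justification for Assumption 1.** With $J_h=\{h+k\}$, these are the coverage and forward margin conditions that Misra et al. impose in the absence of exogenous noise. At the end of the video, one takes $J_h$ to consist of earlier steps.

Put $\ell(\mu,\mu')=1/\mathrm{aff}(\mu,\mu')-1\in[0,\infty]$. Let $D$ be the shortest-path distance on $\mathcal S_h$ when the edge between $s$ and $t$ has length $\ell(p_s,p_t)$.

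**Assumption 2 (Overlap).** The quantity $R=1+\max_h\max_{s,t\in\mathcal S_h}D(s,t)$ is finite.

**Justification for Assumption 2.** For $J_h=\{h+k\}$, join two states if each leads to some common state $k$ steps later with probability at least $\omega$. If this graph is connected, step $h$ satisfies the condition with $R\le N/\omega$. Appendix B.6 shows that the assumption cannot be dropped. Nothing of this kind is required of the noise.

**Assumption 3 (Realizability).** Every model in $\mathcal F$ satisfies Assumption 1. Some model in $\mathcal F$ has video law $P$ and size at most $\sum_h|\mathcal S_h|$.

**Justification for Assumption 3.** It suffices to have any finite class of distributions on videos that contains $P$, such as a class of next-frame predictors. Replace each distribution by a smallest model that generates it and satisfies Assumption 1, and discard it if there is none. No separate decoder class is needed.

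We now define the quantity that governs the problem. A *split* is a family of maps $u_h,v_h$ on $\mathcal S_h$ such that every pair $(u_h,v_h)$ is injective and some $v_h$ is nonconstant.

**Definition (Memory Margin).** Let $\kappa=\min\{\kappa_{\rm fac},\kappa_{\rm sym}\}$, where
$$\kappa_{\rm fac}=\min_{\text{splits }(u,v)}\ \min_{\mu_U,\ \mu_V\text{ Markov}}\mathrm{TV}\big((u,v)_*p,\ \mu_U\otimes\mu_V\big),\qquad\kappa_{\rm sym}=\min_{\sigma\ne\mathrm{id}}\mathrm{TV}(\sigma_*p,\,p).$$
Here $\mu_U,\mu_V$ are laws on paths in the ranges of $u,v$, and $\sigma=(\sigma_h)$ ranges over families of permutations of the sets $\mathcal S_h$.

Thus $\kappa_{\rm fac}=0$ when part of the state is a Markov chain independent of the rest. We have $\kappa_{\rm sym}=0$ when some relabeling of states preserves the agent law. Define
$$\Gamma=\frac{c_0H^2N^4R^4}{\eta^3\beta^4\kappa},$$
where $c_0$ is an absolute constant. The value $2\cdot10^8$ suffices, and we have not optimized it.

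**Theorem 1 (Upper Bound).** *Suppose Assumptions 1–3 hold, $\kappa>0$, and $\vartheta:=\Gamma\sqrt{3\Lambda/n}<1$. With probability at least $1-\delta/3$, there are bijections $\alpha_h$ from $\mathcal S_h$ to the step-$h$ states of $\hat\theta$ such that*
$$P\big(\exists h:\ \hat\phi(x_h)\ne\alpha_h(s_h)\big)\le\vartheta.$$
*Let $n_0=n_{\rm samp}(\varepsilon/2,\delta/3)$, and suppose also that*
$$n\ge3\Lambda\,(\Gamma H/\eta)^2\max\{3n_0/\delta,\ 2H/\varepsilon\}^2.$$
*Then running $\mathscr A$ on the frozen decoder for $n_0$ episodes returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The noise affects the number of videos only through $\ln|\mathcal F|$. It does not affect the number of online episodes. The theorem rests on the following deterministic statement.

**Theorem 2 (Stability).** *Let $\theta$ be a video model that satisfies Assumptions 1 and 2 and has $\kappa>0$. Let $\theta'$ be any video model that satisfies Assumption 1 and has $|\theta'|\le|\theta|$. If $\Gamma\cdot\mathrm{TV}(P_\theta,P_{\theta'})<1$, then there are bijections $\alpha_h$ between their state sets with*
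$$P_\theta\big(\exists h:\ \phi_{\theta'}(x_h)\ne\alpha_h(\phi_\theta(x_h))\big)\le\Gamma\cdot\mathrm{TV}(P_\theta,P_{\theta'}).$$

To prove this, we view each model as arranging the frames in a grid indexed by state and noise. We follow a shortest path among frames that share a noise value in the first grid. We then reroute it in the second grid, so that all state moves come first. The new path is hardly longer, so it can hardly have changed the original noise. It follows that any part of the agent that $\theta'$ treats as noise is nearly an independent Markov factor. The argument visits only $O(N)$ frames at a time, which is why the size of the noise plays no role.

### 4.2 Two Slightly Different Demonstrators Suffice

Let $H\ge3$. Consider a mixture of at least two Markov policies, each with weight at least $\Delta>0$. Suppose that:

1. Every initial state has probability at least $\Delta$.
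2. Every state $s$ before step $H$ has two actions $a_s,a'_s$ with $\max_t|T(t\mid s,a_s)-T(t\mid s,a'_s)|\ge\Delta$.
3. Every state at step 2 can be reached, with probability at least $\Delta$ under a suitable action, from at least two initial states.

Start from arbitrary policies that give each action probability at least $2\rho$. They may all be equal. Independently for each policy, step and state $s$, move an amount of probability drawn uniformly from $[-\rho,\rho]$ from $a'_s$ to $a_s$.

**Theorem 3 (Smoothed Memory Margin).** *With probability at least $1-\delta$ over the perturbation,*
$$\kappa\ge\frac{\eta^2}{40}\min\Big\{\beta,\ \frac{\delta^2\rho^3\Delta^7}{64H^2N^9}\Big\}$$
*for any $\eta,\beta$ with which the perturbed agent law satisfies Assumption 1.*

For example, the agent in the hard instance of Misra et al. is a bit that flips with probability $1/3$. Run it for $H\ge3$ steps under an equal mixture of two copies of their policy, perturbed with $\rho\le1/12$. Take $J_h=\{h+1\}$ for $h<H$ and $J_H=\{H-1\}$. Then $1/\eta$, $1/\beta$ and $R$ are bounded by absolute constants. The agent is therefore identified from $\mathrm{poly}(H,1/\rho,1/\delta)\cdot\Lambda$ videos, however many distractors there are.

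### 4.3 Both the Memory Margin and the Video Model Are Needed

For a decoder $\hat\phi$ with values in $[L]$, define its error at step $h$ under the best readout:
$$\mathrm{err}_h(\hat\phi)=\min_{r:[L]\to\mathcal S_h}P\big(r(\hat\phi(x_h))\ne s_h\big).$$
In the next two theorems, fix *any* latent MDP and demonstrators whose agent law has coverage $\eta$. Only the noise and the emissions are chosen adversarially.

**Theorem 4 (Lower Bound).** *For every $d$, there are $d$ Ex-Block MDPs with this agent law and a step $h$ with the following property. Any algorithm that knows the $d$ models, sees $n$ videos, and outputs a decoder with $L$ values has, on one of them,*
$$\mathbb E\,\mathrm{err}_h(\hat\phi)\ge\frac\eta2-\sqrt{\frac{\ln L}{2d}}-(n+2)\kappa.$$

Error below $\eta/4$ thus requires either $L>\exp(\eta^2d/32)$ or $n>\eta/(8\kappa)-2$. Together with Theorem 1, this gives a dichotomy. Under Assumptions 1–3, a compact state decoder can be learned against all exogenous noise if and only if $\kappa>0$.

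**Can a decoder class replace the video model?** It cannot, even when $\kappa$ is large. A distractor can imitate memory by following a script indexed by a visible tag.

**Theorem 5 (Decoder Classes Do Not Suffice).** *For all $d,n,L$, there are a class $\Phi$ of $d$ decoders, a step $h$, and a family of Ex-Block MDPs with this agent law and with $\phi\in\Phi$, such that the following holds. Any algorithm that sees $n$ videos and outputs a decoder with $L$ values has, on some member of the family,*
$$\mathbb E\,\mathrm{err}_h(\hat\phi)\ge\frac\eta2-\sqrt{\frac{\ln L}{2d}}.$$

## 5 Conclusion

Under our assumptions, exogenous noise defeats video pre-training for exactly two reasons: part of the agent behaves as an independent Markov chain, or the agent law has a symmetry. Small unlabeled differences between demonstrators remove both.

The results have limits. They are statistical, and we do not claim that (2) can be computed efficiently. The lower bounds concern state recovery, which a particular reward may not require. The analysis uses the Markov property of the noise, although Appendix B.2 extends it to noise of any fixed order. A characterization without Assumption 2 remains open.

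# Appendix

## A Additional Related Work

**Representation Learning under Exogenous Noise.** Efroni et al. (2022) and Lamb et al. (2022) filter noise using actions. The closest action-free result is CRAFT (Levine et al., 2025). It has finite-sample guarantees given two datasets labeled by policy, deterministic latent dynamics, a fixed start state, and policies that differ at every state. Rudolph et al. (2026) relax several of these conditions. They show that minimizers of a policy-classification loss retain the agent state, without a sample complexity bound. Schur (2026) uses demonstrator identities to identify latent actions.

We remove the labels. In exchange we need overlap and a video model, whereas CRAFT uses only encoders and classifiers. Theorem 5 and Appendix B.6 show that neither requirement can simply be dropped.

**Identifiability from Temporal Structure.** Nonlinear ICA recovers independent scalar sources under smooth mixing, up to permutation and coordinatewise maps (Hyvärinen and Morioka, 2017; Hälvä et al., 2021). Those results concern the exact distribution and do not say which source is the agent. Gupta et al. (2016) recover a mixture of Markov chains from triples of observed states. Our states are hidden, and we never recover the mixture components.

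**Unique Factorization.** The idea that two product decompositions of a connected structure have a common refinement is classical (Sabidussi, 1960; Chang et al., 1964; McKenzie, 1971). We borrow two devices from this literature. One is passing from a direct product to a Cartesian product through overlapping neighborhoods. The other is the convexity of fibers in a Cartesian product (Tardif, 1992; Hammack et al., 2011). Theorem 2 requires a version that tolerates error in total variation and is uniform over an arbitrary, possibly disconnected, second factor.

The perturbation model of Theorem 3 follows smoothed analysis (Spielman and Teng, 2004). The use of identical copies in Theorem 4 comes from Misra et al. (2024).

## B Proofs of Theoretical Statements

### B.1 Elementary Facts

We use the standard inequalities $\mathrm{TV}^2\le1-\mathrm{aff}^2$ and $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le2\,\mathrm{TV}(\mu,\mu')$. The first gives
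$$\ell\ge1-\mathrm{aff}\ge\mathrm{TV}^2/2.\tag{3}$$

For two laws $\mu,\mu'$ of a pair $(W,Z)$,
$$\sum_w\mu(w)\,\mathrm{TV}\big(\mu(\cdot\mid w),\mu'(\cdot\mid w)\big)\le2\,\mathrm{TV}(\mu,\mu'),\tag{4}$$
even if the distance is counted as 1 when $\mu'(w)=0$. Indeed, the term for $w$ is at most $\frac12\sum_z|\mu(w,z)-\mu'(w,z)|+\frac12|\mu(w)-\mu'(w)|$.

We measure conditional dependence under a law $\mu$ by
$$\mathrm{dep}(Y;Z\mid W)=\mathrm{TV}(\mu_{YWZ},\ \mu_{YW}\,\mu_{Z\mid W}).$$
If $\mu$ changes by $e$ in total variation, the first argument changes by at most $e$. By (4), the second changes by at most $3e$. Hence **dep is 4-Lipschitz in total variation**.

### B.2 Proof of Stability (Theorem 2)

Primes mark objects belonging to $\theta'$. Put
$$\epsilon=\mathrm{TV}(P,P'),\qquad\sqrt\tau=\frac{\beta^2}{300N^2R^2},\qquad\lambda=12R^2\sqrt\tau=\frac{\beta^2}{25N^2}.$$

We first work at a fixed step $h$. Let $P_x$ be the law of the frames at steps $J_h$ given $x_h=x$. Let $\nu_\xi$ be the law of the noise at those steps given $\xi_h=\xi$. Then $P_x$ is obtained by applying the emissions to $p_{\phi(x)}\otimes\nu_{\psi(x)}$. Since the emissions have disjoint supports,
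$$\mathrm{aff}(P_x,P_y)=\mathrm{aff}(p_{\phi(x)},p_{\phi(y)})\cdot\mathrm{aff}(\nu_{\psi(x)},\nu_{\psi(y)}).\tag{5}$$
Writing $\ell(x,y)=\ell(P_x,P_y)$, we obtain
$$\ell(x,y)\ge\ell(p_{\phi(x)},p_{\phi(y)})+\ell(\nu_{\psi(x)},\nu_{\psi(y)}),\tag{6}$$
with equality if $x,y$ share their state or their noise. The same holds for $P'_x$ and $\ell'(x,y)=\ell(P'_x,P'_y)$.

**Discarding Unreliable Frames.** A *cell* of a model is the support of one emission law. A *row* is the union of the cells that share a noise value. Call $x$ *good* if it has positive probability under both models and $\mathrm{TV}(P_x,P'_x)\le\tau$. Define nested sets:

- $\mathcal Z_0$ is the set of good frames.
- $\mathcal Z_1$ contains those $x\in\mathcal Z_0$ whose $\theta'$-row meets $\mathcal Z_0$ in every cell.
- $\mathcal Z_2$ contains those $x\in\mathcal Z_1$ whose $\theta$-row meets $\mathcal Z_1$ in every cell.
- $\mathcal Z_3$ contains those $x\in\mathcal Z_2$ whose $\theta'$-row meets $\mathcal Z_2$ in every cell.

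Let $b_j$ be the larger of the two models' probabilities that $x_h\notin\mathcal Z_j$. By (4) and Markov's inequality, $b_0\le2\epsilon/\tau$. Under its own model, each cell carries at least an $\eta$ fraction of its row's mass. So the rows that have a cell missing $\mathcal Z_j$ have total mass at most $b_j/\eta$ under that model. This gives $b_{j+1}\le b_j+b_j/\eta+\epsilon$, and by induction
$$b_3\le(3/\eta)^3\cdot2\epsilon/\tau=54\epsilon/(\tau\eta^3).\tag{7}$$

**Lemma 1.** *If $x,y$ are good and $\mathrm{TV}(P_x,P_y)\le\beta/2$, then $\phi'(x)=\phi'(y)$. The same holds with the models exchanged.*

*Proof.* We have $\mathrm{TV}(p'_{\phi'(x)},p'_{\phi'(y)})\le\mathrm{TV}(P'_x,P'_y)\le\beta/2+2\tau<\beta$. Apply Assumption 1. ∎

In particular, the good frames in a cell of one model all have the same state in the other model. This lets us define two kinds of maps.

- Suppose every cell of the $\theta$-row $\xi$ contains a good frame. Let $g_\xi(s)$ be the $\theta'$-state of the good frames in the cell $(s,\xi)$. We call $g_\xi:\mathcal S_h\to\mathcal S'_h$ the *type* of the row and of its frames.
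- Suppose every cell of the $\theta'$-row $k$ contains a good frame. Let $f_k(c)$ be the $\theta$-state of the good frames in the cell $(c,k)$.

**Lemma 2 (Rerouting).** *Let $x\in\mathcal Z_2$ have state $s=\phi(x)$, noise $\xi=\psi(x)$ and type $g$. Let $z$ be good, with $\psi'(z)=\psi'(x)$ and $c:=\phi'(z)\in\mathrm{Im}\,g$. Then:*

1. *$\mathrm{TV}(\nu_{\psi(z)},\nu_\xi)\le\beta/2$.*
2. *$\phi(z)$ is the unique point of $g^{-1}(c)$ nearest to $s$ in the distance $D$.*

*Proof.* Fix any $t\in g^{-1}(c)$. Take a shortest path $s=t_0,\dots,t_m=t$ with $1\le m\le N$, using one step of length zero if $s=t$. Put $w_0=x$, and for $i\ge1$ choose $w_i\in\mathcal Z_1$ in the $\theta$-cell $(t_i,\xi)$. Then
$$\sum_i\ell(w_i,w_{i+1})=D(s,t).$$

Let $(c_i,k_i)$ be the $\theta'$-cell of $w_i$, so that $c_m=g(t)=c$. Choose good frames $y_0,\dots,y_{2m}$ in the $\theta'$-cells
$$(c_0,k_0),(c_1,k_0),\dots,(c_m,k_0),(c_m,k_1),\dots,(c_m,k_m).$$
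They exist because every $w_i$ lies in $\mathcal Z_1$. We may take $y_0=x$, $y_m=z$ and $y_{2m}=w_m$. By (6) for $\theta'$ and its equality case,
$$\sum_j\ell'(y_j,y_{j+1})\le\sum_i\ell'(w_i,w_{i+1}).$$

Next we compare $\ell$ and $\ell'$ on these $3m$ steps. For two good frames, the affinities under the two models differ by at most $2\sqrt{2\tau}\le3\sqrt\tau\le1/(4R)$. Each $w$-step has $\theta$-affinity at least $1/R$, and hence $\theta'$-affinity at least $3/(4R)$. By (5), each $y$-step also has $\theta'$-affinity at least $3/(4R)$, and hence $\theta$-affinity at least $1/(2R)$. So $|\ell-\ell'|\le4R^2\cdot3\sqrt\tau=\lambda$ on every step. It follows that
$$\sum_j\ell(y_j,y_{j+1})\le D(s,t)+3N\lambda.$$

The $\theta$-states of the $y_j$ form a walk from $s$ through $\phi(z)$ to $t$. By (6) for $\theta$,
$$D(s,\phi(z))+D(\phi(z),t)+\sum_j\ell(\nu_{\psi(y_j)},\nu_{\psi(y_{j+1})})\le D(s,t)+3N\lambda.\tag{8}$$
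By the triangle inequality for $D$, the sum in (8) is at most $3N\lambda$. Applying (3) and Cauchy–Schwarz to its first $m$ terms gives
$$\mathrm{TV}(\nu_\xi,\nu_{\psi(z)})\le\sqrt{2m\cdot3N\lambda}\le N\sqrt{6\lambda}\le\beta/2.$$
This proves the first claim.

Now apply Lemma 1 to $z$ and a good frame in the $\theta$-cell $(\phi(z),\xi)$. It gives $g(\phi(z))=c$. If $t\ne\phi(z)$, then $D(\phi(z),t)\ge\beta^2/2>3N\lambda$ by (3) and Assumption 1. So (8) gives $D(s,\phi(z))<D(s,t)$. Since $t\in g^{-1}(c)$ was arbitrary, the second claim follows. ∎

For a map $g:\mathcal S_h\to\mathcal S'_h$ and a state $s$, let $v_g(s)$ be the function that sends each $c\in\mathrm{Im}\,g$ to the point of $g^{-1}(c)$ nearest to $s$. Ties are broken by a fixed rule. Since $v_g(s)$ sends $g(s)$ to $s$, the pair $(g,v_g)$ is injective. Lemma 2 shows that every $x\in\mathcal Z_2$ of type $g$ satisfies
$$g(\phi(x))=\phi'(x),\qquad v_g(\phi(x))=f_{\psi'(x)}\big|_{\mathrm{Im}\,g}.\tag{9}$$
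Given the type, one coordinate of the true state is therefore read from the state of $\theta'$, and the other from its noise.

**Lemma 3 (Types Are Rectangles).** *Let $K_g=\{\psi'(x):x\in\mathcal Z_3\text{ has type }g\}$ and $Q_g=\mathrm{Im}\,g\times K_g$. The sets $Q_g$ are disjoint. Every $x\in\mathcal Z_3$ of type $g$ has its $\theta'$-cell in $Q_g$.*

*Proof.* The second claim follows from (9). For the first, let $(c,k)\in Q_g$, and choose $x\in\mathcal Z_3$ of type $g$ with $\psi'(x)=k$. By the definition of $\mathcal Z_3$, the cell $(c,k)$ meets $\mathcal Z_2$. Let $z$ be any frame of $\mathcal Z_2$ in this cell.

Lemma 2 gives $\mathrm{TV}(\nu_{\psi(z)},\nu_{\psi(x)})\le\beta/2$. For each $s$, apply Lemma 1 to good frames in the $\theta$-cells $(s,\psi(z))$ and $(s,\psi(x))$. This shows that $z$ has type $g$. So the cell $(c,k)$ determines $g$. ∎

**Two Descriptions of a Video.** We now treat all steps together. Let $X\sim P$ and $X'\sim P'$.

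- Let $G_h$ be the type of $X_h$. Put $U_h=G_h(\phi(X_h))$ and $V_h=v_{G_h}(\phi(X_h))$.
- Let $G'_h$ be the map $g$ for which $Q_g$ contains the $\theta'$-cell of $X'_h$. Put $U'_h=\phi'(X'_h)$ and $V'_h=f_{\psi'(X'_h)}|_{\mathrm{Im}\,G'_h}$.

If some $G_h$ is undefined, set $G=U=V=\bot$, and do likewise for the primed variables. By (9) and Lemma 3, the two descriptions agree whenever $X=X'$ and every frame lies in its set $\mathcal Z_3$. A maximal coupling and (7) give
$$\mathrm{TV}\big((X,G,U,V),\ (X',G',U',V')\big)\le\epsilon_0:=\frac{55H\epsilon}{\tau\eta^3}.\tag{10}$$

Each description has an exact property.

**(a)** $G$ is a function of the $\theta$-noise path. Given $G=g\neq\bot$, the state path therefore still has law $p$, and $(U,V)$ has law $\mu_g:=(g,v_g)_*p$. Conditioning further on $X_h$ affects the state path only through $s_h$.

**(b)** For $g\ne\bot$, the event $G'=g$ confines each $\theta'$-state to $\mathrm{Im}\,g_h$ and each $\theta'$-noise value to $K_{g_h}$. Given this event, the state and noise paths remain independent, so $U'$ and $V'$ are independent. The noise remains Markov, because its law has been multiplied by functions of single steps. Hence $V'_{<h}$ and $V'_{h+1}$ are independent given $(G',X'_h)$.

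**Most Types Are Injective.** For $g\ne\bot$, define under $\mu_g$
$$e(g)=\mathrm{dep}(U;V),\qquad e_h(g)=\mathrm{dep}(V_{<h};V_{h+1}\mid U_h,V_h),$$
and set both to zero for $g=\bot$. By (a) and the injectivity of $(g,v_g)$,
$$\mathbb E\,e(G)=\mathrm{dep}(U;V\mid G),\qquad\mathbb E\,e_h(G)=\mathrm{dep}(V_{<h};V_{h+1}\mid G,X_h).$$
The primed versions of the right-hand sides vanish by (b). By (10), both expectations are at most $4\epsilon_0$.

Replace $\mu_g$ by the product of its $U$- and $V$-marginals. This costs $e(g)$ in total variation, and under the product law conditioning on $U_h$ has no effect on $V$. Therefore
$$\mathrm{dep}(V_{<h};V_{h+1}\mid V_h)\le e_h(g)+4e(g).$$
Next replace the conditional laws of $V_{h+1}$ given $V_{\le h}$ by those given $V_h$, one step at a time, starting from the end. The replacement at step $h$ costs at most the quantity just bounded. So $\mu_g$ is within
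$$e(g)+\sum_{h=2}^{H-1}\big(e_h(g)+4e(g)\big)$$
of a product law whose second factor is Markov. The expectation of this bound is at most $20H\epsilon_0$.

If some $g_h$ is not injective, then $v_{g_h}$ is nonconstant. In that case $(g,v_g)$ is a split, and the distance above is at least $\kappa$. Hence
$$P(G\ne\bot\text{ and some }G_h\text{ is not injective})\le20H\epsilon_0/\kappa.\tag{11}$$

**Most Types Are Equal.** If every $g_h$ is injective, then every $g_h$ is bijective, because $|\theta'|\le|\theta|$. For such $g$, the event $G'=g$ places no restriction on the $\theta'$-state. So $U'$ has conditional law $p'$, whereas $U$ has law $g_*p$ given $G=g$. By (4) and (10),
$$\mathbb E\big[\mathbf 1\{G\text{ bijective}\}\,\mathrm{TV}(G_*p,p')\big]\le2\epsilon_0.\tag{12}$$

Since $\kappa_{\rm sym}\ge\kappa$, at most one bijective family $\alpha$ satisfies $\mathrm{TV}(\alpha_*p,p')<\kappa/2$. By (12), all other bijective families have total probability at most $4\epsilon_0/\kappa$.

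Combine this with (7) and (11). Outside an event of probability at most
$$\epsilon_0+20H\epsilon_0/\kappa+4\epsilon_0/\kappa\le25H\epsilon_0/\kappa\le\Gamma\epsilon<1,$$
every frame lies in $\mathcal Z_3$ and $G=\alpha$. In particular, $\alpha$ exists. Equation (9) completes the proof. ∎

**Remark (Higher-Order Noise).** The Markov property entered only through (b). Suppose instead that the noise is Markov of order $r$, and let $\mu_V$ range over chains of order $r$ in the definition of $\kappa$. The same proof applies after conditioning on $X_{h-r+1:h}$ in place of $X_h$ and using $V_{\le h-r}$ in place of $V_{<h}$.

### B.3 Proof of the Upper Bound (Theorem 1)

**Pre-training.** We use the standard likelihood argument. Let $\theta^\circ\in\mathcal F$ be the model from Assumption 3. For every $\theta\in\mathcal F$,
$$\mathbb E\,e^{\mathcal L(\theta)-\mathcal L(\theta^\circ)}\le1,\qquad\mathbb E\,e^{(\mathcal L(\theta)-\mathcal L(\theta^\circ))/2}=\mathrm{aff}(P_\theta,P)^n.$$
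By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every $\theta$ satisfies
$$\mathcal L(\theta)-\mathcal L(\theta^\circ)\le\Lambda,\qquad\tfrac12\big(\mathcal L(\theta)-\mathcal L(\theta^\circ)\big)\le n\ln\mathrm{aff}(P_\theta,P)+\Lambda.$$
The first inequality makes $\theta^\circ$ feasible in (2), so $|\hat\theta|\le\sum_h|\mathcal S_h|$. Since $\mathcal L(\hat\theta)\ge\mathcal L(\theta^\circ)-\Lambda$, the second gives
$$\mathrm{TV}(P_{\hat\theta},P)^2\le-2\ln\mathrm{aff}(P_{\hat\theta},P)\le3\Lambda/n.$$
Theorem 2, applied to the true model and $\hat\theta$, gives the decoding guarantee.

**Downstream RL.** We couple with an ideal run, as in Misra et al. (2024). In the ideal run, $\mathscr A$ receives $\alpha_h(s_h)$. Its actions are then independent of the noise, so $x_h$ given $s_h$ has the same law as in the videos. By coverage, the probability that $\hat\phi$ errs during an episode is at most
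$$\sum_h\sum_sP\big(\hat\phi(x_h)\ne\alpha_h(s)\mid s_h=s\big)\le H\vartheta/\eta.$$

The actual and ideal runs agree until the first error. They therefore agree throughout, except with probability $n_0H\vartheta/\eta\le\delta/3$. The ideal run returns an $\varepsilon/2$-optimal latent policy, except with probability $\delta/3$. By the same coupling, executing that policy through $\hat\phi$ loses at most $H^2\vartheta/\eta\le\varepsilon/2$ in value. Finally, the noise affects neither rewards nor state transitions, so the latent optimum equals the optimum over all policies. ∎

**Remark (Approximate Realizability).** Suppose only that $\mathrm{TV}(P_{\theta^\circ},P)\le\zeta$ for a known $\zeta$, as when $\mathcal F$ is a net of a parametric class. Following Yatracos (1985), consider the events $\{P_{\theta_1}>P_{\theta_2}\}$ for $\theta_1,\theta_2\in\mathcal F$. By Hoeffding's inequality, with probability $1-\delta/3$ all their empirical frequencies are accurate to within $\sqrt{\Lambda/n}$.

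Choose a smallest model that matches these frequencies to within $\zeta+\sqrt{\Lambda/n}$. The model $\theta^\circ$ qualifies, and any model that qualifies is within $3\zeta+2\sqrt{\Lambda/n}$ of $P$. Theorem 2 then gives decoding error at most $\Gamma(3\zeta+2\sqrt{\Lambda/n})$.

### B.4 Proof of the Smoothed Bound (Theorem 3)

Conditions 2 and 3 of Section 4.2 imply $|\mathcal S_h|\ge2$ for all $h$. For $s\in\mathcal S_h$ with $h<H$, define
$$C(s)=\sum_tp(s_{h+1}=t\mid s_h=s)^2\in[1/N,1].$$

**Lemma 4 (Certificate).** *Suppose Assumption 1 holds, $|\mathcal S_h|\ge2$ for all $h$, and for some $\gamma>0$:*

- *(i) $|C(s)-C(t)|\ge\gamma$ for any two distinct states at a common step $h<H$.*
- *(ii) $|C(s)C(t)-C(\tilde s)C(\tilde t)|\ge\gamma$ for any four distinct states at a common step $h<H$.*
- *(iii) $p$ is at distance at least $\gamma$ from every Markov law.*

*Then $\kappa\ge e:=\eta^2\min\{\beta,\gamma\}/40$.*

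*Proof.* Let $\tilde p$ be a law on state paths with $\mathrm{TV}(p,\tilde p)<e$. By (4), its conditional laws given a single state differ from those of $p$ by at most $2e/\eta\le\beta/20$. Its values $\tilde C$ therefore satisfy $|\tilde C-C|\le8e/\eta\le\gamma/5$. It follows that the differences in (i) and (ii) remain nonzero for $\tilde C$. Also, the laws $\tilde p_s$ for $s\in\mathcal S_H$ remain distinct, and $\tilde p$ is not Markov.

*Symmetries.* Suppose $\tilde p=\sigma_*p$ is at distance less than $e$ from $p$. For $h<H$, the value $C(s)=\tilde C(\sigma_hs)$ is within $\gamma/5$ of $C(\sigma_hs)$. So $\sigma_h=\mathrm{id}$ by (i). For $s\in\mathcal S_H$, the law $p_s=\tilde p_{\sigma_Hs}$ is then within $\beta/20$ of $p_{\sigma_Hs}$. So $\sigma_H=\mathrm{id}$ as well.

*Factors.* Suppose a split has $\mathrm{TV}((u,v)_*p,\mu_U\otimes\mu_V)<e$, with $\mu_V$ Markov. Under the product law, each pair of values of $u_h$ and $v_h$ has probability at least $(\eta-e)^2>e$. Each pair is therefore attained by a state. So we may regard $\tilde p=\mu_U\otimes\mu_V$ as a law on state paths.

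Under $\tilde p$, the value $\tilde C(s)$ is a function of $u_h(s)$ times a function of $v_h(s)$. By (ii), exactly one of $u_h,v_h$ is nonconstant when $h<H$. That coordinate is also nonconstant at step $h+1$, since otherwise $\tilde C$ would be constant on $\mathcal S_h$.

Thus one coordinate is nonconstant at all steps, and the other is constant before step $H$. The latter is constant at step $H$ too, since otherwise two states would share the same law $\tilde p_s$. By the definition of a split, the constant coordinate must be $u$. Then $\tilde p$ is Markov, a contradiction. ∎

Put $\gamma=\delta^2\rho^3\Delta^7/(64H^2N^9)$. It remains to verify (i)–(iii) with probability $1-\delta$.

**Conditions (i) and (ii).** Fix a state $s$ at step $h<H$, and condition on all perturbations except those at $s$. This fixes $C(t)$ for the other states at step $h$. It also fixes the posterior over policies given $s_h=s$. There are at most $1/\Delta$ policies, so one of them has posterior weight at least $\Delta$. Condition also on the other policies' perturbations at $s$.

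Then $C(s)$ is a quadratic in one uniform variable on $[-\rho,\rho]$, with leading coefficient at least $\Delta^4$. It falls within $\gamma N$ of any given number with probability at most $\sqrt{2\gamma N}/(\rho\Delta^2)$. Since $C(t)\ge1/N$, this bounds the failure probability of each inequality in (i) and (ii). There are at most $HN^4$ such inequalities, so the total failure probability is at most $\delta/2$.

**Condition (iii).** Pick $s\in\mathcal S_1$. Let $t\in\mathcal S_2$ attain the maximum in condition 2 for $s$, and let $w\in\mathcal S_3$ attain it for $t$. By condition 3, some initial state $\tilde s\ne s$ reaches $t$ with probability at least $\Delta$ under some action. Using marginals of the first three steps, put
$$Z=p(s,t,w)\,p(\tilde s,t)-p(\tilde s,t,w)\,p(s,t).$$
This quantity vanishes for Markov laws and is 4-Lipschitz in total variation. Let $\Theta_i$ and $T_i$ be the weight and the state transition kernel of policy $i$. Then
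$$Z=p(s)p(\tilde s)\sum_{i\ne j}\Theta_i\Theta_j\,T_i(w\mid t)\big[T_i(t\mid s)T_j(t\mid\tilde s)-T_i(t\mid\tilde s)T_j(t\mid s)\big].$$

Let $y$ and $z$ be the perturbations of policy 1 at $s$ and at $t$, and condition on all the others. Then $Z$ is affine in each of $y$ and $z$. Every action retains probability at least $\rho$, so the coefficient of $yz$ has absolute value at least
$$p(s)p(\tilde s)\,\Theta_1\Delta^2\sum_{j\ne1}\Theta_jT_j(t\mid\tilde s)\ge\rho\Delta^7.$$

An affine function of a uniform variable on $[-\rho,\rho]$ with slope $k$ has absolute value at least $|k|\rho\delta/4$, except with probability $\delta/4$. Apply this first to the coefficient of $z$ as a function of $y$, and then to $Z$ as a function of $z$. With probability at least $1-\delta/2$, we get $|Z|\ge\delta^2\rho^3\Delta^7/16\ge4\gamma$. This proves (iii). ∎

### B.5 Proofs of the Lower Bounds (Theorems 4 and 5)

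Put $\iota=\sqrt{\ln L/(2d)}$. If $Y_1,\dots,Y_d$ are independent and $Z$ takes $L$ values, then $\sum_iI(Y_i;Z)\le\ln L$. By Pinsker's and Jensen's inequalities, any readouts $r_i$ satisfy
$$\frac1d\sum_i\Pr\big(r_i(Z)\ne Y_i\big)\ge1-\max_{i,y}\Pr(Y_i=y)-\iota.\tag{13}$$

*Proof of Theorem 4.* We construct $d$ models whose video laws are all within $\kappa$ of one reference law $Q$.

*Case $\kappa=\kappa_{\rm fac}$.* Take a split $(u,v)$ and laws $\mu_U,\mu_V$ that attain the minimum. A frame is a tuple $(U_h,V^1_h,\dots,V^d_h)$. In model $i$, the pair $(U,V^i)$ is the image of the agent's path under $(u,v)$. The other $V^j$ are independent chains with law $\mu_V$, and they form the noise. Let $Q=\mu_U\otimes\mu_V^{\otimes d}$.

Choose $h$ with $v_h$ nonconstant. Under $Q$, each value of $V_h^i$ has probability at most $1-\eta+\kappa$. A correct readout of the state in model $i$ yields $V_h^i$. By (13), for any fixed decoder, the error in predicting $V^i_h$ under $Q$ is at least $\eta-\kappa-\iota$ on average over $i$.

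*Case $\kappa=\kappa_{\rm sym}$.* Take a family $\sigma$ that attains the minimum. The noise is a uniform vector $b\in\{0,1\}^d$ that stays constant over the episode. In model $i$, a frame shows $b$ and $W_h=\sigma_h^{b_i}(s_h)$. Under $Q$, the path $W$ has law $p$ and is independent of $b$.

Choose $h$ and $w$ with $\sigma_h(w)\ne w$. The event $W_h=w$ has $Q$-probability at least $\eta$. On this event, the state $\sigma_h^{-b_i}(w)$ of model $i$ determines $b_i$. Applying (13) conditionally, the average error under $Q$ is at least $\eta/2-\iota$.

*Both cases.* The best readout in model $i$ is a function of $i$ and the learned decoder. Replace the $n$ training videos and one test video by draws from $Q$. This changes each error probability by at most $(n+1)\kappa$, and it makes the learned decoder independent of $i$. Averaging over $i$ completes the proof. ∎

*Proof of Theorem 5.* The noise is a tag $m$, uniform on $[M]$ and constant over the episode. For each $m\in[M]$ and $j\in[d]$, fix a state path $w^{m,j}$, called a script. A frame shows the tag and $d$ slots. In an instance with index $i$, slot $i$ shows the agent state, and each slot $j\ne i$ shows $w^{m,j}_h$. This is an Ex-Block MDP for every choice of scripts. Let $\Phi$ consist of the $d$ slot readers.

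Draw the scripts independently from $p$. Let $Q$ be the law of a uniform tag together with $d$ independent paths from $p$. Unless a tag repeats, the training videos are distributed as draws from $Q$. Their law is therefore within $n^2/M$ of $Q^{\otimes n}$ for every $i$.

Choose $h$ with $|\mathcal S_h|\ge2$, and condition on the training videos and on $\hat\phi$. The joint law of $(\hat\phi(x_h),s_h)$ on a fresh video is an average of $M$ laws, one for each tag. The scripts of unseen tags are still independent with law $p$. So the laws for unseen tags are independent, and their means are the corresponding laws under $Q$, with $s_h$ read from slot $i$.

A variance bound on each of the at most $LN$ entries shows that the joint law is within $n/M+\sqrt{LN/M}$ of its counterpart under $Q$, in expected total variation. The error of the best readout is 1-Lipschitz in this joint law. By (13), the error averaged over $i$ and the scripts is at least
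$$\eta-\iota-\frac{n^2+n}{M}-\sqrt{\frac{LN}{M}}.$$
For large $M$ this is at least $\eta/2-\iota$, so some index and some choice of scripts attain the bound. ∎

### B.6 Why Overlap Cannot Be Dropped

Let $V$ be a two-state Markov chain with full support, positive margin and nonuniform marginals. Let $W$ be a three-state process with full support, positive margin and $\kappa>0$. Such a process exists by Theorem 3, applied to an agent whose action selects its next state and whose demonstrators favor staying in place.

Consider an agent that follows either $V$ or $W$ for the whole episode, according to a fair coin. It has five states per step and satisfies Assumption 1, but $R=\infty$.

This agent has $\kappa>0$. A symmetry must preserve the two connected components of the support, since they have different sizes, and neither component has a nontrivial symmetry. In an exact factorization, one coordinate is constant at each step, because five is prime. Consecutive states are dependent, so it is the same coordinate throughout. A Markov factor would then be the whole process, which is impossible because $W$ is not Markov.

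Now let the noise consist of $d-1$ independent copies of $V$. In model $i$, an agent following $V$ is displayed at position $i$ among these copies. An agent following $W$ is displayed separately. All $d$ models have the same video law. Applying (13) on the event that the agent follows $V$ shows that every decoder with $\exp(o(d))$ values has error bounded away from zero on some model, whatever the number of videos.
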